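# How Many Rankings Does a Pareto Front Need? Ranking Pools in the Expohedron

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing a pool of rankings from which every Pareto-optimal fairness-utility trade-off can be obtained by changing only the mixing proportions. In a Position Based Model with $n$ items, one trade-off needs at most $n$ rankings. For the whole Pareto front, known algorithms give $n(n+1)/2$.

We show that the answer is governed by one parameter $\kappa\in[2,n]$ of the exposure model, its *skew*. For every strictly decreasing exposure vector, $O(n\kappa\log n)$ rankings suffice and $\Omega(n\kappa)$ are needed in the worst case. When the target exposure is affine in the relevance, we close the gap for the standard models. The worst-case pool has exactly $n$ rankings for linear exposures, $\Theta(n\log^2 n)$ for DCG, $\Theta(n^2/\log n)$ for exposures $1/k$, and $\Theta(n^2)$ for RBP.

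## 1 Introduction

A ranking system can share exposure fairly among items by answering repetitions of a query with different rankings. Kletti, Renders and Loiseau [1] studied this through the *expohedron*, the polytope of achievable average exposures. They showed that the fairness-utility Pareto front is a polygonal line with at most $n$ breakpoints, and that each of its points is a mixture of at most $n$ rankings.

These two results treat one trade-off at a time. An operator who wants to adjust the trade-off later may prefer to fix the rankings once, so that they can be cached or reviewed in advance. We therefore ask how many rankings the *whole front* needs. Decomposing every breakpoint separately gives $n(n+1)/2$, while the dimension of the expohedron gives a lower bound of only $n$. To our knowledge, the question has not been studied before.

Our main technical contributions are:

1. We show that every point of the expohedron can be decomposed so that the ranking sorting it has weight at least $1/\kappa$, and that this constant is optimal. As a consequence, the decomposition algorithm of [1] converges geometrically (Theorem 1).
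2. We construct a pool of $O(n\kappa\log n)$ rankings for any exposure model and any admissible target (Theorem 2).
3. We prove a lower bound of $\Omega(n\kappa)$, which already holds for targets proportional to relevance (Theorem 3).
4. For affine targets, we remove the logarithm in the standard models (Theorems 4 and 5). In particular, DCG needs a superlinear pool, but only by a factor $\Theta(\log^2 n)$.

## 2 Related work

**Fairness in ranking.** Singh and Joachims [4] optimize over bistochastic matrices and then decompose the solution. The expohedron [1] reduces the dimension of this problem, and it has been extended to DBN models [2] and to group fairness [3]. These methods decompose a chosen point and do not aim to share rankings between points. Portfolios [9] are small sets of solutions that serve many objectives, but they do so approximately, with one solution per objective.

**Decompositions.** For linear exposures, decompositions into $n$ vertices are given in [5, 6]. Our treatment of that case uses the central symmetry of the faces, which is also exploited in [6]. Sparse approximations of a single point follow from approximate Carathéodory theorems [7] and from linearly convergent Frank-Wolfe methods [8]. We need exact representations of a whole curve.

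**Tools.** The skew is closely related to Minkowski's measure of asymmetry [10]. The ratio that defines it also appears in the mean condition for complete mixability [11]. Lemma 2 re-derives the front of [1] through the known description of projections onto a permutahedron [12]. Lemma 4 is a standard rounding lemma [13, 14].

## 3 Model and problem statement

**Setting.** There are $n\ge2$ items, and rank $k$ gives exposure $\gamma_k$, where $\gamma_1>\dots>\gamma_n\ge0$. We write $g_k=\gamma_k-\gamma_{k+1}$, $\Gamma_k=\gamma_1+\dots+\gamma_k$ and $[k]=\{1,\dots,k\}$. A ranking is identified with its exposure vector, a permutation of $\gamma$.

The expohedron $\Pi=\Pi(\gamma)$ is the convex hull of the rankings. By Rado's theorem [15], $y\in\Pi$ if and only if any $k$ entries of $y$ sum to at most $\Gamma_k$, with equality for $k=n$.

**Pareto front.** Let $Z$ be the zone of nonincreasing vectors. Items are numbered by decreasing relevance, so the relevance vector $\rho\in[0,1]^n$ lies in $Z$. As in [1], the target $\mathcal E^*$ is feasible and ordered like $\rho$, that is, $\mathcal E^*\in\Pi\cap Z$. The *front* is the set of Pareto-optimal solutions of
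$$\max\ \rho^\top y,\qquad \min\ \|y-\mathcal E^*\|_2^2,\qquad y\in\Pi .$$
The target is *affine* if $\mathcal E^*=a\rho+b\mathbf 1$ with $a\ge0$. The targets in the experiments of [1] are affine.

**Skew.** For an interval of ranks $B=[a,b]$ with $a<b$, let $\gamma_B$ be the restriction of $\gamma$, let $\mu_B$ be its mean, and let $\Delta_B=\gamma_a-\gamma_b$. Define
$$\kappa_B=\max\Big\{\frac{\Delta_B}{\mu_B-\gamma_b},\ \frac{\Delta_B}{\gamma_a-\mu_B}\Big\},\qquad \kappa=\kappa(\gamma)=\max_B\kappa_B .$$
We have $2\le\kappa\le n$, and $\kappa=2$ for linear exposures.

**Objective.** A *pool* is a set of rankings whose convex hull contains the front. Let $N(\gamma)$ be the least number such that every pair $(\rho,\mathcal E^*)$ has a pool of at most that size. Define $N_{\rm aff}(\gamma)\le N(\gamma)$ in the same way for affine targets. Our goal is to determine these two numbers.

## 4 The expohedron and its heavy vertices

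### 4.1 Properties of the expohedron

**Faces and centers.** A *cut* $k\in[n-1]$ is *tight* at $y\in\Pi$ if $y_1+\dots+y_k=\Gamma_k$. In that case Rado's inequalities give
$$y_k\ge\gamma_k>\gamma_{k+1}\ge y_{k+1}.\tag{1}$$
A set $S$ of cuts divides $[n]$ into intervals called *blocks*. The face $F_S$ on which these cuts are tight is the product of the polytopes $\Pi(\gamma_B)$ over the blocks. Its *center* $c_S$ equals $\mu_B$ on each block $B$, with $\mu_{\{k\}}=\gamma_k$.

**Lemma 1.** *Every point of $\Pi\cap Z$ is a convex combination of centers.*

*Proof.* Within the hyperplane $\sum_i y_i=\Gamma_n$, the polytope $\Pi\cap Z$ is defined by two inequalities per cut: $y_k\ge y_{k+1}$ and $y_1+\dots+y_k\le\Gamma_k$. By (1), they cannot both be equalities. A vertex needs $n-1$ equalities, so it has exactly one per cut. It is therefore a center. ∎

**Projections.** We use the following criterion.

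> (P) If $y\in F_S$, and $z-y$ is nonincreasing and constant on the blocks of $S$, then $y$ is the Euclidean projection of $z$ onto $\Pi$.

Indeed, $z-y$ is then a multiple of $\mathbf 1$ plus a nonnegative combination of the normals $\mathbf 1_{[k]}$, $k\in S$. Let $q(\tau)$ denote the projection of $\tau\rho$.

**Lemma 2.** *The front is a polygonal line in $\Pi\cap Z$ with breakpoints $p_0,\dots,p_l$, where $l<n$ and $p_j$ has at least $j$ tight cuts. If $\mathcal E^*=a\rho+b\mathbf 1$ is affine, the front is $\{q(\tau):\tau\ge a\}$. It then lies in the convex hull of the centers of a chain $S_0\subsetneq S_1\subsetneq\cdots$ of cut sets.*

*Proof.* Let $p(t)$ be the projection of $\mathcal E^*+t\rho$. We trace it starting from $y=\mathcal E^*$.

Let $S$ be the current set of tight cuts, and let $\bar\rho$ be $\rho$ averaged over each block. Move $y$ with velocity $\rho-\bar\rho$ until another cut becomes tight. Block sums are preserved and $y$ stays nonincreasing within each block, so $y$ stays in $F_S$. By (1) it also stays in $Z$. The vector $\mathcal E^*+t\rho-y$ starts at zero and has velocity $\bar\rho$, so (P) gives $y=p(t)$.

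Each stage enlarges $S$. The motion stops when $\rho=\bar\rho$, and at that point $y$ maximizes utility.

Each $p(t)$ is the unique minimizer of $\frac12\|y-\mathcal E^*\|^2-t\rho^\top y$, so it is Pareto-optimal. By convexity, the only other candidate is the fairest maximizer of utility. This is the endpoint of the path.

Adding a multiple of $\mathbf 1$ to a vector does not change its projection, so $p(t)=q(a+t)$ in the affine case. Trace $q$ as above, starting from $q(0)=c_\emptyset$. During the stage with cut set $S$ we have $q(\tau)=c_S+\tau(\rho-\bar\rho)$. If this stage ends at time $\tau'$, then
$$q(\tau)=(1-\tau/\tau')\,c_S+(\tau/\tau')\,q(\tau').$$
The endpoint of the path is itself a center, and backward induction finishes the proof. ∎

By Carathéodory's theorem, $p_j$ needs at most $n-j$ rankings. This gives the baseline $N(\gamma)\le n(n+1)/2$.

### 4.2 Geometric decomposition

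**Theorem 1.** *Let $y\in\Pi$, let $v$ be a ranking ordered like $y$, and let $0\le\lambda\le1/\kappa$. Then $y=\lambda v+(1-\lambda)y'$ for some $y'\in\Pi$. The constant $1/\kappa$ is optimal.*

*Proof.* By symmetry, assume $y\in Z$ and $v=\gamma$. By Lemma 1 it suffices to treat centers, and we may work one block at a time.

Let a block have exposures $\beta_1>\dots>\beta_m$ with mean $\mu$. We must show that the increasing vector $w=(\mu\mathbf 1-\lambda\beta)/(1-\lambda)$ lies in $\Pi(\beta)$. Since $w$ and $\beta$ have the same sum, it suffices to compare their $k$ smallest entries and their $k$ largest entries for $k\le m/2$.

The condition on the smallest entries reads
$$\mu\ge\frac1k\sum_{j=1}^k a_j,\qquad\text{where } a_j=\lambda\beta_j+(1-\lambda)\beta_{m+1-j}.\tag{2}$$
We prove (2) for all intervals by induction on $k$. The case $k=1$ is the definition of $\kappa$.

For $k\ge2$, let $A$ be the mean of $a_2,\dots,a_k$. By induction, the mean of $\beta_2,\dots,\beta_{m-1}$ is at least $A$. Also $(\beta_1+\beta_m)/2\ge a_1$, because $\lambda\le1/2$. Hence $\mu\ge\theta a_1+(1-\theta)A$ for $\theta=2/m$. The same inequality holds for $\theta=1$, so it holds for the intermediate value $\theta=1/k$. This is (2).

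The condition on the largest entries is (2) for $(-\beta_m,\dots,-\beta_1)$, which has the same skew.

For optimality, let $B=[a,b]$ be a block of $S$. All rankings in a decomposition of $c_S$ lie in $F_S$. Suppose one of them has weight $\omega$. The item it places at rank $a$ shows that $\mu_B\ge\omega\gamma_a+(1-\omega)\gamma_b$. The item it places at rank $b$ shows that $\mu_B\le\omega\gamma_b+(1-\omega)\gamma_a$. Therefore
$$\omega\le1/\kappa_B.\tag{3}$$
Taking $B$ with $\kappa_B=\kappa$ proves optimality. ∎

Iterating Theorem 1 gives, for every $J$, rankings $v_1,\dots,v_J$ and a point $y'\in\Pi$ such that
$$y=\sum_{j=1}^J\lambda(1-\lambda)^{j-1}v_j+(1-\lambda)^Jy'.\tag{4}$$
The weights in (4) do not depend on $y$. Algorithm 1 of [1] also picks the sorting vertex at each step, and gives it the largest possible weight. Its first $J$ vertices therefore carry all but $(1-1/\kappa)^J$ of the mass.

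## 5 A pool for the Pareto front

The expansion (4) leaves a small remainder. We absorb the remainders of all breakpoints with a single shared set of rankings.

Say that a set $\mathcal T$ of rankings has *cost* at most $D$ if, for every $y\in\Pi$, the vector $y-\gamma$ is a nonnegative combination of the vectors $v-\gamma$, $v\in\mathcal T$, with coefficients summing to at most $D$. For $w>0$ and $0\le R\le w/D$, we then have
$$\frac{w\gamma+Ry}{w+R}\in\operatorname{Conv}(\{\gamma\}\cup\mathcal T)\qquad\text{for all }y\in\Pi.\tag{5}$$

**Lemma 3.** *(a) The $n-1$ adjacent transpositions of $\gamma$ have cost at most $n^2(\gamma_1-\gamma_n)/\min_kg_k$.*

*(b) Let $h=\lceil3\kappa\rceil+1$. There is an explicit set $\mathcal T$ of at most $4hn(1+\log_2n)$ transpositions of $\gamma$ with cost at most $hn^2$.*

The proof is in Appendix A. Part (b) is needed because the gaps $g_k$ may be exponentially small.

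**Algorithm 1** (pool construction).

1. Compute the breakpoints of the front.
2. Initialize the pool with the set $\mathcal T$ of Lemma 3(b), and set $J=\lceil\kappa\ln(\kappa hn^2)\rceil$.
3. For each breakpoint $y$, repeat the following $J$ times:
   - let $v$ be the ranking ordered like $y$, breaking ties by index;
   - add $v$ to the pool;
   - replace $y$ by $(y-v/\kappa)/(1-1/\kappa)$.

**Theorem 2.** *Algorithm 1 returns a pool. Hence $N(\gamma)=O(n\kappa\log n)$, with an absolute constant.*

*Proof.* Each breakpoint lies in $Z$, so the first term of its expansion (4) is $\gamma/\kappa$. The remainder has weight $R\le1/(\kappa hn^2)$. By (5) with $w=1/\kappa$, these two terms together are a mixture of $\gamma$ and members of $\mathcal T$.

The convex hull of the output therefore contains every breakpoint, and hence the front. The output has size at most $|\mathcal T|+nJ$. ∎

## 6 A lower bound

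The idea is to keep one skewed block at its center, which forces every ranking to have small weight. Meanwhile, pairs of items elsewhere are separated one after another, and each separation makes half of the current mixture unusable.

**Theorem 3.** *$N_{\rm aff}(\gamma)\ge\max\{n,\ (n-5)\kappa/16\}$. The bound holds even for targets proportional to relevance.*

*Proof.* Let $N$ be a pool size that suffices for all feasible proportional targets.

*Any chain of centers can be forced.* Order the cuts arbitrarily as $k_1,\dots,k_{n-1}$, and put $S_j=\{k_1,\dots,k_j\}$. For small $\varepsilon>0$, take
$$\rho=\tfrac12\mathbf 1+\sum_{i=1}^{n-1}\varepsilon^i\mathbf 1_{[k_i]},\qquad \mathcal E^*=\frac{\|\gamma\|_1}{\|\rho\|_1}\rho .$$
As $\varepsilon\to0$, the target tends to the relative interior point $c_\emptyset$, so it is feasible for small $\varepsilon$.

Fix $0\le j<n$ and let $\tau=\varepsilon^{-j-1/2}$. For small $\varepsilon$, the point $q(\tau)$ is on the front. Up to an error $O(\varepsilon^{1/2})$, the vector $\tau\rho$ is constant on the blocks of $S_j$ and drops by at least $\varepsilon^{-1/2}$ at each cut of $S_j$. By (P), and because projection is 1-Lipschitz, $q(\tau)\to c_{S_j}$.

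There are finitely many sets of rankings, so one pool $\mathcal P$ with $|\mathcal P|\le N$ works along a sequence $\varepsilon\to0$. Its convex hull is closed and thus contains every $c_{S_j}$.

These $n$ centers are affinely independent, since $k_j$ is tight at $c_{S_i}$ exactly when $i\ge j$. Hence $N\ge n$.

*A short skewed interval.* Assume $n\ge6$. We find an interval $B$ with $|B|\le\lceil n/2\rceil$ and $\kappa_B\ge\kappa/2$.

Let $B_0=[a,b]$ attain $\kappa$. If $|B_0|=2$, take $B=B_0$. Otherwise assume by symmetry that $\mu_{B_0}-\gamma_b=\Delta_{B_0}/\kappa$. Let $B=[a,b']$ consist of the first $\lceil|B_0|/2\rceil$ ranks of $B_0$. Then $\mu_B-\gamma_b\le2\Delta_{B_0}/\kappa$, and so
$$\kappa_B\ge\frac{\gamma_a-\gamma_{b'}}{\mu_B-\gamma_{b'}}\ge\frac{\gamma_a-\gamma_b}{\mu_B-\gamma_b}\ge\frac\kappa2 .$$

*Counting.* Outside $B$ there are $s\ge(n-5)/4$ disjoint pairs of adjacent ranks. Choose the chain so that it first divides $[n]$ into $B$, these pairs, and singletons. It then splits the pairs in the order $1,\dots,s$.

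Consider the center just before pair $i$ is split, and decompose it over $\mathcal P$. No ranking used swaps any of the pairs $1,\dots,i-1$. The rankings that swap pair $i$ have total weight $1/2$. By (3), each of them has weight at most $2/\kappa$.

Thus $\mathcal P$ contains at least $\kappa/4$ rankings whose first swapped pair is $i$. Summing over $i$ gives $N\ge s\kappa/4$. ∎

## 7 Removing the logarithm

The logarithm in Theorem 2 appears because each halving of the remainder costs about $\kappa$ rankings. For affine targets we only have to represent centers. We can then pay for the skew once, and confine the repeated halving to an interval of small skew.

For an interval $C$ with $|C|\ge2$, let $\sigma_k=1$ on its first $\lfloor|C|/2\rfloor$ ranks, $\sigma_k=-1$ on its last $\lfloor|C|/2\rfloor$ ranks, and $\sigma_k=0$ on the middle rank if there is one. Define
$$r_C=\frac1{|C|}\sum_{k\in C}\sigma_k\gamma_k=\frac1{|C|}\sum_{k\in C}|\gamma_k-\nu|,$$
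where $\nu$ is the median entry in position $\lfloor|C|/2\rfloor+1$ of $C$. The two intervals running from this position to the ends of $C$ each contain at least $|C|/2$ ranks. Applying the definition of the skew to both gives
$$\Delta_C\le2\kappa(\gamma_C)\,r_C.\tag{6}$$

We also need the following rounding lemma, proved in Appendix B.

**Lemma 4.** *Let $X$ be a nonnegative matrix with integer row and column sums. There is a nonnegative integer matrix $Y$ with the same row and column sums, in which each initial partial row sum is the floor or ceiling of that of $X$. For every nonincreasing vector $\beta$, it satisfies $\|Y\beta-X\beta\|_\infty\le\max\beta-\min\beta$.*

**Theorem 4.** *Let $K\ge1$ and $2\le\kappa_0\le n$. Suppose that every interval $B$ with $|B|\ge2$ has a final subinterval $C$, its core, such that*
$$|C|\ge\tfrac23|B|,\qquad\kappa(\gamma_C)\le\kappa_0,\qquad\Delta_B\le Kr_C .$$
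*Then, with $D=n^2(\gamma_1-\gamma_n)/\min_kg_k$,*
$$N_{\rm aff}(\gamma)=O\big(n\,(K+\kappa_0^2\log D)\big).$$

*Proof.* Put $L=\lceil28\kappa_0\rceil$, $F=\lceil6K\rceil$, $M=1+L+F$ and $J=\lceil\kappa_0\ln(LD)\rceil$.

We show that every center is a mixture of $\gamma$, its adjacent transpositions, and $F+LJ$ further rankings. By Lemma 2 the front needs at most $n$ centers, so the theorem follows.

Fix a block $B$ of size $m\ge2$ with core $C$. Write $\beta=\gamma_B$, $\mu=\mu_B$ and $r=r_C$. Let $\bar\beta$ be $\beta$ with its core entries replaced by $\mu_C$. This vector is nonincreasing and has mean $\mu$.

*Step 1: spread the ranks evenly.* Apply Lemma 4 to the constant $m\times m$ matrices with entries $L/m$ and $F/m$, obtaining $U$ and $W$. Rows correspond to items and columns to ranks.

The core entries of row $i$ of $U$ sum to some $h_i\ge\lfloor2L/3\rfloor\ge L/2$. Likewise, those of $W$ sum to some $d_i\ge F/2$. The error
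$$f=M\mu\mathbf 1-\beta-U\bar\beta-W\bar\beta$$
has sum zero and satisfies $\|f\|_\infty\le3\Delta_B$.

*Step 2: cancel this error inside the core.* For $k\in C$, set
$$X_{ik}=\frac{d_i+\sigma_kf_i/r}{|C|}.$$
This is nonnegative, since $|f_i|\le3Kr\le d_ir$. The matrix $X$ has row sums $d_i$ and column sums $F$, and $(X\gamma_C)_i=d_i\mu_C+f_i$.

Round $X$ by Lemma 4, and substitute the result for the core columns of $W$. We obtain a nonnegative integer matrix $Y$ with all row and column sums equal to $F$, such that
$$M\mu\mathbf 1=\beta+Y\beta+U\bar\beta+\eta,\qquad\sum_i\eta_i=0,\qquad\|\eta\|_\infty\le\Delta_C.\tag{7}$$
By Kőnig's theorem, $Y$ is a sum of $F$ permutation matrices, and $U$ is a sum of $L$ permutation matrices $\pi_1,\dots,\pi_L$.

*Step 3: share out the remaining error.* Let $H_s$ be the set of items that $\pi_s$ places in the core. Item $i$ belongs to $h_i$ of these sets, and any two of the sets share at least $m/3$ items.

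Let $\hat\eta^s$ equal $\eta_i/h_i$ for $i\in H_s$ and zero elsewhere, and let $t_s$ be the sum of its entries. Then $\sum_st_s=0$ and $|t_s|\le2m\Delta_C/L$. Let $u_{ss'}$ be the uniform probability vector on $H_s\cap H_{s'}$, and define
$$\eta^s=\hat\eta^s-\frac1L\sum_{s'=1}^L(t_s-t_{s'})\,u_{ss'} .$$
Each $\eta^s$ is supported on $H_s$ and has sum zero. By antisymmetry, $\sum_s\eta^s=\eta$. By (6),
$$\|\eta^s\|_\infty\le\frac{2\Delta_C}L+\frac{12\Delta_C}L\le r .$$

The matrix with entries $(1+\sigma_k\eta^s_i/r)/|C|$, for $i\in H_s$ and $k\in C$, is therefore bistochastic. It maps $\gamma_C$ to the restriction to $H_s$ of
$$z_s=\pi_s\bar\beta+\eta^s .$$
So $z_s$ lies in $\Pi(\gamma_C)$ on $H_s$, and agrees with the ranking $\pi_s\beta$ elsewhere.

*Step 4: expand.* Apply (4) in $\Pi(\gamma_C)$ to each $z_s$, with $\lambda=1/\kappa_0$ and $J$ terms. Equation (7) then writes $M\mu\mathbf 1$ as the sum of:

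- $\beta$, with weight 1;
- $F+LJ$ rankings of $B$;
- a point of $\Pi(\beta)$, with weight $R=L(1-1/\kappa_0)^J\le1/D$.

None of these weights depends on $B$, and singleton blocks trivially have an expression of the same form. We can therefore concatenate the expressions over the blocks of any $S$. This writes $Mc_S$ as $\gamma+Ry$, with $y\in\Pi$, plus a nonnegative combination of $F+LJ$ rankings. Lemma 3(a) and (5) complete the proof. ∎

## 8 Standard exposure models

**Theorem 5.** *The following bounds hold for fixed $\alpha$ and fixed $p\in(0,1)$.*

| Exposure $\gamma_k$ | Skew $\kappa$ | Affine targets, $N_{\rm aff}$ | All targets, $N$ |
|---|---|---|---|
| linear | $2$ | $n$ | $O(n\log n)$ |
| DCG, $1/\log_2(k+1)$ | $\Theta(\log^2n)$ | $\Theta(n\log^2n)$ | $O(n\log^3n)$ |
| $k^{-\alpha}$, $0<\alpha<1$ | $\Theta(n^\alpha)$ | $\Theta(n^{1+\alpha})$ | $O(n^{1+\alpha}\log n)$ |
| $1/k$ | $\Theta(n/\log n)$ | $\Theta(n^2/\log n)$ | $O(n^2)$ |
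| $k^{-\alpha}$, $\alpha>1$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| RBP, $(1-p)p^{k-1}$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

We prove the theorem by answering four questions.

**Why do $n$ rankings suffice for linear exposures?** Here $c_S$ is the midpoint of $\gamma$ and the ranking that reverses every block of $S$. A chain contains at most $n-1$ cut sets for which this reversal differs from $\gamma$. Lemma 2 gives $N_{\rm aff}\le n$, and Theorem 3 gives equality.

**How large is the skew?** In the five nonlinear rows, $\gamma_1-\gamma_n=\Theta(1)$. Moreover $\mu_{[1,n]}-\gamma_n=\frac1n\sum_kkg_k$, which is respectively
$$O(1/\log^2n),\quad O(n^{-\alpha}),\quad O(\log n/n),\quad O(1/n),\quad O(1/n).$$
This proves the lower bounds on $\kappa$, and Theorem 3 then gives those on $N_{\rm aff}$. The last two rows follow from $\kappa\le n$ and the quadratic baseline.

For the other three rows it remains to bound $N_{\rm aff}$ from above. Theorem 3 then bounds $\kappa$ from above, and Theorem 2 and the baseline give the last column. In these three rows the gaps decrease and $\log D=O(\log n)$.

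We use one more inequality. Let $\bar g_B$ be the average gap of an interval $B=[a,b]$. Both $\mu_B-\gamma_b$ and $\gamma_a-\mu_B$ are at least $(b-a)g_{b-1}/2$, so
$$\kappa_B\le2\bar g_B/g_{b-1}.\tag{8}$$

**Which cores work for DCG and for $\alpha<1$?** Take the last $\lceil2|B|/3\rceil$ ranks of $B=[a,b]$. They all exceed $b/3$, so their gaps agree up to a constant factor. By (8), $\kappa_0=O(1)$. By (6), $r_C=\Omega(|B|\,g_{b-1})$. Hence
$$\frac{\Delta_B}{r_C}=O\Big(\frac{\bar g_B}{g_{b-1}}\Big).\tag{9}$$
Since the gaps decrease, $\bar g_B\le(\gamma_1-\gamma_b)/(b-1)$. The ratio (9) is thus $O(\log^2b)$ for DCG and $O(b^\alpha)$ for the power law. Theorem 4 applies with $K=O(\log^2n)$ and $K=O(n^\alpha)$, respectively.

**Which cores work for $1/k$?** Here $\bar g_B/g_{b-1}\le b/a$. If $b/a\le n/\log n$, we keep the previous core, and (9) is $O(n/\log n)$.

Otherwise $a<\log n$ and $b>n/\log n$, and we take $C=[\lceil b^{3/4}\rceil,b]$. For large $n$, this interval lies in $B$ and contains at least two thirds of it. By (8), $\kappa(\gamma_C)\le2n^{1/4}$. Its median is at most $2/b$, so
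$$r_C\ge\mu_C-2/b=\Omega(\log b/b).$$
Since $\Delta_B\le1$, Theorem 4 applies with $K=O(n/\log n)$ and $\kappa_0=2n^{1/4}$. This completes the proof of Theorem 5. ∎

## 9 Conclusion

For every strictly decreasing exposure vector, the skew determines the worst-case number of rankings needed for a Pareto front, up to a factor $O(\log n)$. For affine targets in the standard models, it determines this number up to a constant.

We do not know whether the logarithm can always be removed. For DCG with arbitrary targets, the answer lies between $\Omega(n\log^2n)$ and $O(n\log^3n)$. The lower bound uses relevance gaps at many scales, so typical queries may need smaller pools. We have not optimized the constants or run experiments. Models with tied exposures and DBN models remain open.

## Appendices

### A Shared transpositions (proof of Lemma 3)

Let $e_i$ denote the standard basis vectors. For $i<j$, transposing items $i$ and $j$ changes $\gamma$ by $\delta_{ij}=(\gamma_i-\gamma_j)(e_j-e_i)$.

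**(a)** Put $s_k=\Gamma_k-(y_1+\dots+y_k)$, which lies in $[0,n(\gamma_1-\gamma_n)]$. Then $y-\gamma=\sum_k(s_k/g_k)\,\delta_{k,k+1}$, and the bound follows.

**(b)** Include $(i,j)$ in $\mathcal T$ if, for some power of two $d\in[1,n]$, we have $j-i\le2hd$ and $d$ divides $i$ or $j$. Each $d$ contributes at most $4hn$ pairs.

*All transpositions together have cost at most $n^2/2$.* By convexity it suffices to consider a ranking $v$. Let $V_l$ be the set of its top $l$ items. Then
$$v-\gamma=\sum_{l=1}^{n-1}g_l\,(\mathbf 1_{V_l}-\mathbf 1_{[l]}).$$
The $l$-th term is a sum of at most $n/2$ vectors $g_l(e_j-e_i)$ with $i\le l<j$. Each of these is $\delta_{ij}$ times a coefficient in $[0,1]$.

*Each missing transposition is replaced by two members of $\mathcal T$.* Let $(i,j)\notin\mathcal T$ and $\Delta=\gamma_i-\gamma_j$. Then $j-i>2h$, so there is a power of two $d$ with $hd<j-i\le2hd$.

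We claim that some multiple $k$ of $d$ with $i<k<j$ satisfies both $\gamma_i-\gamma_k\ge\Delta/h$ and $\gamma_k-\gamma_j\ge\Delta/h$. Given such a $k$, both $(i,k)$ and $(k,j)$ belong to $\mathcal T$. Moreover $\delta_{ij}$ is a combination of $\delta_{ik}$ and $\delta_{kj}$ with coefficients in $[0,h]$. The total cost is then at most $hn^2$.

Suppose the claim fails. List $i$, the multiples of $d$ strictly between $i$ and $j$, and $j$. Some consecutive members $u<w$ of this list satisfy
$$\gamma_i-\gamma_u<\Delta/h,\qquad\gamma_w-\gamma_j<\Delta/h,\qquad w-u\le d .$$
One of $u-i$ and $j-w$ exceeds $(h-1)d/2$. By symmetry, assume it is $j-w$.

Consider $B=[u,j]$. The ranks before $w$ make up less than a fraction $2/h$ of $B$. The other ranks of $B$ have exposure within $\Delta/h$ of $\gamma_j$. Hence $\mu_B-\gamma_j<3\Delta/h$, while $\Delta_B>(1-1/h)\Delta$. This gives $\kappa_B>(h-1)/3\ge\kappa$, a contradiction. ∎

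### B Rounding (proof of Lemma 4)

Build a network with a node for each column $k$, whose supply is the column sum, and a node $(i,k)$ for each entry. Send $X_{ik}$ from column $k$ to $(i,k)$. Send $\sum_{l\le k}X_{il}$ from $(i,k)$ to $(i,k+1)$, or to a common sink if $k$ is the last column.

Constrain each arc to lie between the floor and the ceiling of its flow. By the integrality of network flows, an integer flow satisfies the same constraints. Its values on the entry arcs define $Y$.

The rows of $Y-X$ sum to zero, and their partial sums have absolute value at most 1. Summation by parts gives
$$|(Y\beta-X\beta)_i|\le\sum_k(\beta_k-\beta_{k+1})=\max\beta-\min\beta .\qquad∎$$
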